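# Fast rates for distance metric learning from few examples

Claude

*Autonomous unpublished manuscript*

### Pairs can reduce the required sample size to the square root of the condition number

**Abstract.** For distance metric learning with a smooth loss and a strongly convex expected objective, Ye, Zhan and Jiang proved an $O(1/N^2)$-type excess risk bound once the sample size $N$ is of order $\kappa^2$, where $\kappa$ is the condition number. They conjectured that pairwise information permits a smaller sample. We prove a dimension-free theorem whose requirement is at most of order $\kappa\log\kappa$ under their hypotheses. It falls to $\sqrt\kappa\log\kappa$ for well-conditioned problems whose curvature is visible on quadruples of examples. With the square loss and well-conditioned $d$-dimensional data, this means $d\log d$ examples in place of $d^4$, far fewer than the number of parameters. Lower bounds show that the new threshold is optimal, including its logarithm, and that strong convexity alone does not give the square-root gain. For bilinear similarities, ordinary strong convexity can replace the quadruple condition.

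**Keywords** Distance metric learning · Excess risk · Condition number · U-statistics

## 1 Introduction

Nearest-neighbor classification, clustering and retrieval all depend on a choice of distance. Distance metric learning (DML) fits this distance to data. Let $z_i=(x_i,y_i)$, $i\le N$, be i.i.d. with $x_i\in\mathbb R^d$. Let $q_{ij}=1$ if $y_i=y_j$ and $q_{ij}=-1$ otherwise. With $A_{ij}=(x_i-x_j)(x_i-x_j)^\top$, a positive semidefinite (PSD) matrix $M$ assigns the squared distance $\langle A_{ij},M\rangle$ to a pair. Given a loss $\ell$, a threshold $\gamma$ and a regularizer $\Omega$, put

$$\ell_{ij}(M)=\ell\big(q_{ij}(\gamma-\langle A_{ij},M\rangle)\big),\qquad \epsilon_N(M)=\binom N2^{-1}\sum_{i<j}\ell_{ij}(M),\qquad \epsilon(M)=\mathbb E\,\ell_{12}(M).$$

The learned metric $\hat M$ minimizes $\hat F=\epsilon_N+\Omega$, and the target $M^*$ minimizes $F=\epsilon+\Omega$.

Suppose that $\ell$ is convex and $\beta$-smooth, $F$ is $\lambda$-strongly convex, $\|A_{ij}\|\le A$ and $\|\nabla\ell_{ij}(M^*)\|\le B$. Write $\kappa_\lambda=\beta A^2/\lambda$. Up to logarithmic factors, Theorem 1 of Ye et al. (2019), with the sample size condition derived in its proof, states that

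$$N\gtrsim\kappa_\lambda^2\quad\Longrightarrow\quad F(\hat M)-F(M^*)\lesssim\frac{\kappa_\lambda\,\epsilon(M^*)}{N}+\frac{B^2}{\lambda N^2}.\tag{1}$$

Their proof reduces the objective to $\lfloor N/2\rfloor$ independent pairs. In their conclusion they conjecture that the additional information in all the pairs should lower the requirement on $N$.

A reduction to independent pairs cannot capture this information. Without a regularizer, fewer than $d(d+1)/2$ pairs do not determine a symmetric matrix. For a related reason $\kappa_\lambda\ge d(d+1)/2$ on a full-dimensional domain: sum $\lambda\|U\|^2\le\beta\,\mathbb E\langle A_{12},U\rangle^2$ over an orthonormal basis.

We go below this barrier. An alternating sum of four squared distances is bilinear in two independent vectors. This lets us arrange the sample as a table and control rows and columns separately, each as a problem about vectors. In effect, one factor $A$ in the condition number is replaced by the largest variance of $x$, which can be $d$ times smaller.

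After reviewing related work, we state the upper and lower bounds, apply them to common losses, and extend the analysis to similarity learning. The proofs and a discussion follow.

## 2 Related work

Bounds of order $N^{-1/2}$ for DML and pairwise learning follow from Rademacher complexity (Verma and Branson 2015; Cao et al. 2016) or stability (Lei et al. 2020). Clémençon et al. (2008) showed that the variance of the first Hoeffding projection governs fast rates for minimizers of U-statistics. We use that variance too.

Bounds of type (1) originate with Zhang et al. (2017). For pointwise losses they require a sample of order $\kappa^2$, or of order $\kappa$ times the number of parameters. The stability analysis of Zhu et al. (2024) also requires order $\kappa^2$. The pairwise bounds of Li and Liu (2021) allow nonconvex losses, but their requirement grows linearly with the number of parameters. For self-concordant losses, the conditions of Marteau-Ferey et al. (2019) include one of order $\kappa\log\kappa$. A threshold of $\kappa$ times a power of a logarithm can also be obtained by applying Srebro et al. (2010) to Taylor remainders. None of these arguments gives a square-root threshold, which is the main contribution here.

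Several of our tools are borrowed. Four-point differencing underlies double centering in multidimensional scaling, and Graham (2017) uses it to remove node effects in network models. That only a lower bound on empirical curvature is needed is the viewpoint of Mendelson (2015). Lemma 4 uses the offset symmetrization of Liang et al. (2015). Lemma 5 adapts the interpolation and contraction method of van Handel (2018), which refines Talagrand's generic chaining. Related chaining problems arise in sparsification (Jambulapati et al. 2023).

## 3 Analysis of distance metric learning

### 3.1 Preliminaries

Norms are Euclidean or Frobenius. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ hides such constants. Throughout, $N\ge4$, $0<\delta\le1/8$ and $L=\log(N/\delta)$.

Both minimizations are over a closed convex set $\mathcal W$ of PSD matrices, and we assume that $M^*$ exists. The loss $\ell:\mathbb R\to[0,\infty)$ is convex and $\beta$-smooth, and $\Omega:\mathcal W\to\mathbb R$ is convex. On the support, $\|x-x'\|^2\le A$. We fix $\sigma^2\in(0,A]$ with $\operatorname{Cov}(x)\preceq\sigma^2I$. The choice $\sigma^2=A$ is always valid.

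We also allow noisy side information. Given the examples, the signs $q_{ij}=q_{ji}$ are independent across pairs, each with a law that depends symmetrically on $(z_i,z_j)$. Class labels are the deterministic case.

We use two standard facts about a $\beta$-smooth function $\varphi$ on $\mathbb R$. If $\varphi\ge0$, then $\varphi'^2\le2\beta\varphi$. If $\varphi$ is convex, then

$$\varphi(s)\ge\varphi(t)+\varphi'(t)(s-t)+\frac{(\varphi'(s)-\varphi'(t))^2}{2\beta}.\tag{2}$$

Call $\varphi$ a *$\beta$-remainder* if it is convex, $\beta$-smooth and $\varphi(0)=\varphi'(0)=0$.

**Curvature on pairs.** Define

$$\phi_{ij}(s)=\ell\big(q_{ij}(\gamma-\langle A_{ij},M^*\rangle-s)\big),\qquad \psi_{ij}(s)=\phi_{ij}(s)-\phi_{ij}(0)-\phi_{ij}'(0)s.$$

Each $\psi_{ij}$ is a $\beta$-remainder. Call $U$ *feasible* if $M^*+U\in\mathcal W$. Then $F(M^*+U)-F(M^*)=D(U)+Q(U)$, where

$$D(U)=\mathbb E\,\psi_{12}(\langle A_{12},U\rangle),\qquad Q(U)=\langle\nabla\epsilon(M^*),U\rangle+\Omega(M^*+U)-\Omega(M^*).$$

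We have $Q(U)\ge0$. Indeed, for $0<t\le1$, optimality and convexity give $0\le\frac12\beta A^2t^2\|U\|^2+tQ(U)$. Divide by $t$ and let $t\to0$.

**Curvature on quadruples.** For symmetric $U$,

$$\langle A_{14}+A_{23}-A_{13}-A_{24},U\rangle=2(x_1-x_2)^\top U(x_3-x_4).\tag{3}$$

With $e$ ranging over the pairs $14,23,13,24$, define

$$\Psi(t)=\inf\Big\{\tfrac14\sum_e\psi_e(s_e):\ s_{14}+s_{23}-s_{13}-s_{24}=2t\Big\},\qquad D_\square(U)=\mathbb E\,\Psi\big((x_1-x_2)^\top U(x_3-x_4)\big).$$

Thus $D_\square\le D$ is the curvature that remains when each of four examples may add its own offset to its distances.

The function $\Psi$ is convex and nonnegative, with $\Psi(0)=0$. Shifting each $s_e$ by $\pm h/2$ gives $\Psi(t+h)+\Psi(t-h)-2\Psi(t)\le\beta h^2/4$. Hence $\Psi$ is also a $\beta$-remainder.

**Definition 1.** Let $\theta\in[0,1]$, $\mu>0$ and $r_0\in(0,\infty]$. The problem has *$(\theta,\mu,r_0)$-growth* if

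$$\theta D(U)+D_\square(U)+Q(U)\ge\frac\mu2\|U\|^2\quad\text{for all feasible }U\text{ with }\|U\|\le r_0.\tag{4}$$

Every $\lambda$-strongly convex $F$ has $(1,\lambda,\infty)$-growth. Section 4 gives conditions for $\theta=0$. We set

$$\kappa_\mu=\frac{\beta A^2}{\mu},\qquad \kappa_0=\max\Big\{1,\frac{\beta\sigma^4}{\mu}\Big\},\qquad \tau=\theta\kappa_\mu+\kappa_0\frac{A}{\sigma^2}.$$

**Noise.** Let $G_{ij}=\nabla\ell_{ij}(M^*)$ and $B=\operatorname{ess\,sup}\|G_{12}\|$. Put

$$V=\mathbb E\big\|\mathbb E[G_{12}\mid z_1]-\mathbb EG_{12}\big\|^2,\qquad \Gamma=\sqrt{\frac{V\log(1/\delta)}N}+\frac{B\log(1/\delta)}N .$$

Note that $V\le\mathbb E\|G_{12}\|^2\le2\beta A^2\epsilon(M^*)$.

### 3.2 Excess risk bounds

**Theorem 1.** *There is a universal constant $C$ with the following property. Suppose that the problem has $(\theta,\mu,r_0)$-growth and*

$$N\ge C\tau\log(\tau/\delta).\tag{5}$$

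*(a) If $C\Gamma<\mu r_0$, then with probability at least $1-\delta$ every minimizer $\hat M$ satisfies*

$$\|\hat M-M^*\|\le\frac{C\Gamma}{\mu},\qquad F(\hat M)-F(M^*)\le C\Big(1+\frac{\kappa_\mu L}{N}\Big)\frac{\Gamma^2}{\mu}.\tag{6}$$

*(b) Let $\theta=0$, $\nabla\epsilon(M^*)=0$ and $\ell_{12}(M^*)\le b$ almost surely. Put $\bar\epsilon=\epsilon(M^*)+b\log(1/\delta)/N$. If $C\kappa_0\bar\epsilon<\mu r_0^2$, then with probability at least $1-\delta$ every minimizer satisfies*

$$F(\hat M)-F(M^*)\le C\kappa_0L\Big(\frac{\kappa_\mu\,\epsilon(M^*)}{N}+\frac{\kappa_\mu b\log(1/\delta)}{N^2}\Big).\tag{7}$$

**Remark 1.** Under the hypotheses of Ye et al., take $\theta=1$, $\mu=\lambda$, $r_0=\infty$ and $\sigma^2=A$. For $\kappa_\lambda\ge1$, condition (5) becomes $N\gtrsim\kappa_\lambda\log(\kappa_\lambda/\delta)$, and the bracket in (6) is then bounded. So Theorem 1 contains (1), without a bounded domain or a Lipschitz regularizer.

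**Remark 2.** The main case is $\theta=0$. If $\beta\sigma^4\ge\mu$, then

$$\tau=\frac{\beta A\sigma^2}{\mu}=\sqrt{\kappa_0\kappa_\mu}.$$

For bounded $\kappa_0$, order $\sqrt{\kappa_\mu}\log(\kappa_\mu/\delta)$ examples suffice. If $\epsilon(M^*)=0$, they recover $M^*$ exactly. Part (b) keeps the form of (1) down to this sample size, up to the factor $\kappa_0L$ and with $B^2$ replaced by its upper bound $2\beta A^2b$.

**Remark 3.** For large $N$, the rate $1/N^2$ in (6) needs only $V=O(1/N)$, and the optimal risk may be large. For example, if $x$ and $y$ are independent and uniform on $\{0,1\}$, then $V=0$ by symmetry, for every loss.

**Theorem 2.** *Let $m\ge3$ be an integer. All problems below use class labels and the square loss, and have $r_0=\infty$. If $N\le\frac14m\log(m/\delta)$, the following hold.*

*(i) For every learning rule there is a problem on the full PSD cone, with $\Omega=0$, $\Gamma=0$, $\theta=0$ and $\tau\asymp\sqrt{\kappa_\mu}\asymp m$, on which the rule has positive excess risk with probability greater than $\delta$.*

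*(ii) For each integer $1\le K\le m$ there is a problem with $\Gamma=0$, $\theta=0$, $A/\sigma^2\asymp K$ and $\kappa_0\asymp m/K$, hence $\tau\asymp m$, on which some empirical minimizer has positive excess risk with probability greater than $\delta$.*

*(iii) The failure in (ii) also occurs for a $\lambda$-strongly convex problem with $\Gamma=0$, $\kappa_\lambda\asymp m$, $A/\sigma^2\asymp\sqrt m$ and $\beta\sigma^4\le\lambda$.*

*If instead $N\ge m\log(1/\delta)$, the following holds.*

*(iv) There is a problem with $\Gamma>0$, $\theta=0$ and $\tau\asymp\sqrt{\kappa_\mu}\asymp m$ such that, with probability greater than $\delta$,*

$$F(\hat M)-F(M^*)\ge c\Big(1+\frac{\kappa_\mu\log(1/\delta)}N\Big)\frac{\Gamma^2}\mu .$$

**Remark 4.** Parts (i) and (ii) show that (5) is optimal up to a constant for $\theta=0$. Part (iii) shows that strong convexity cannot replace $(0,\mu,\infty)$-growth, so the conjectured gain from pairs does not hold for every problem. Part (iv) shows that the risk bound in (6) cannot be improved in general, except possibly by replacing $L$ with $\log(1/\delta)$.

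## 4 Applications to common losses and regularizers

If $\Omega$ is $\lambda$-strongly convex, then $Q(U)\ge\frac\lambda2\|U\|^2$, so the problem has $(0,\lambda,\infty)$-growth. The next result, proved in the Appendix, treats the case where the curvature comes from the data.

**Proposition 1.** *For any convex regularizer and any law of the side information, the problem has $(0,\mu,r_0)$-growth in each of the following cases.*

*(i) The loss is $\alpha$-strongly convex and $\operatorname{Cov}(x)\succeq s^2I$. Here $\mu=\alpha s^4$ and $r_0=\infty$.*

*(ii) The law of $x$ is log-concave with covariance $I$, and with probability at least $p$ we have $\psi_{12}(s)\ge\alpha s^2/2$ for all $|s|\le h$. Here $\mu=c\alpha p^{20}$ and $r_0=h$.*

*(iii) The law of $x$ is log-concave with covariance $I$, $\mathcal W=\{M\succeq0:\|M\|\le R\}$, $M^*\ne0$, and $\epsilon$ is $\lambda$-strongly convex on a neighborhood of $M^*$ in $\mathcal W$. Here $\mu=c\lambda(\lambda/\beta)^{47}$ and $r_0=2\|M^*\|$.*

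Case (iii) covers every smooth convex loss. Its exponent is not optimized, but it does not involve $d$. When $r_0$ is finite, the condition $C\Gamma<\mu r_0$ is a real restriction on the noise.

For the square loss, suppose that the eigenvalues of $\operatorname{Cov}(x)$ are of order one and $A\asymp d$. Case (i) gives $\tau\asymp d$. Theorem 1 therefore applies from $N\asymp d\log(d/\delta)$, whereas (1) requires $N\gtrsim d^4$ in the unregularized problem.

As a second example, take the logistic loss with the model of Guillaumin et al. (2009):

$$\Pr(q_{12}=1\mid z_1,z_2)=\big(1+e^{\langle A_{12},M^*\rangle-\gamma}\big)^{-1}.$$

Let $\Omega=0$, let $x$ be uniform on $[-\sqrt3,\sqrt3]^d$, and let $\|M^*\|=1$ and $\gamma=2\operatorname{Tr}M^*$. Then $\langle A_{12},M^*\rangle-\gamma$ is centered with variance at most $C$. By Chebyshev's inequality, case (ii) holds with $p=1/2$, $h=1$ and $\alpha=c$. The score is conditionally centered, so $V=0$, and $B\le A=12d$. Hence $N\ge Cd\log(d/\delta)$ gives

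$$\|\hat M-M^*\|\le \frac{Cd\log(1/\delta)}N$$

with probability at least $1-\delta$. All $d(d+1)/2$ parameters are estimated from a nearly linear number of examples, although the optimal risk is of constant order.

## 5 Analysis of bilinear similarity learning

Similarity-based ranking scores a pair by $x_i^\top Mx_j$ (Chechik et al. 2010). Its pairwise version is our problem with $A_{ij}=-\frac12(x_ix_j^\top+x_jx_i^\top)$. No differencing is needed here, so the result is simpler.

**Theorem 3.** *In this model, let $\|x\|^2\le A$ and $\mathbb Exx^\top\preceq\sigma^2I$ with $0<\sigma^2\le A$, and let $F$ be $\lambda$-strongly convex. Put $\tau=\max\{1,\beta\sigma^4/\lambda\}A/\sigma^2$. If $N\ge C\tau\log(\tau/\delta)$, then with probability at least $1-\delta$ every minimizer satisfies $F(\hat M)-F(M^*)\le C\Gamma^2/\lambda$.*

**Remark 5.** The linear ranking problem of Ye et al. behaves differently. Its scores $w^\top(x_i-x_j)$ are additive in the two examples, so their alternating sum vanishes and this source of curvature is absent.

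## 6 Proofs of the upper bounds

Let $\hat D(U)$ be the average of $\psi_{ij}(\langle A_{ij},U\rangle)$ over all pairs, and let $\xi=\nabla\epsilon_N(M^*)-\nabla\epsilon(M^*)$. Then

$$\hat F(M^*+U)-\hat F(M^*)=\hat D(U)+Q(U)+\langle\xi,U\rangle.\tag{8}$$

Put $n=\lfloor N/4\rfloor$. For $i,j\le n$, call $(z_{2i-1},z_{2i})$ *row $i$* and $(z_{2n+2j-1},z_{2n+2j})$ *column $j$*. Let $v_i$ and $w_j$ be the corresponding differences of instances, and let $\Psi_{ij}$ be the function $\Psi$ of these four examples. Define

$$\hat D_\square(U)=\frac1{n^2}\sum_{i,j\le n}\Psi_{ij}(v_i^\top Uw_j).$$

The $4n^2$ pairs joining a row to a column are distinct, and $\binom N2\le21n^2$. So the average of a nonnegative quantity over these pairs is at most six times its average over all pairs. In particular, (3) gives $\hat D_\square\le6\hat D$.

The proof rests on three lemmas, in which $r>0$ is any fixed radius.

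**Lemma 1.** *If $N\ge C(A/\sigma^2)L$, then with probability at least $1-\delta/4$ both $\frac1n\sum_iv_iv_i^\top$ and $\frac1n\sum_jw_jw_j^\top$ are $\preceq4\sigma^2I$, and*

$$\hat D_\square(U)\ge\tfrac14D_\square(U)-C\beta A\sigma^2r^2L/N\quad\text{for all }\|U\|\le r.$$

**Lemma 2.** *With probability at least $1-\delta/4$, we have $\hat D(U)\ge\frac12D(U)-C\beta A^2r^2L/N$ for all $\|U\|\le r$.*

**Lemma 3.** *With probability at least $1-\delta/4$, we have $\|\xi\|\le C_1\Gamma$, where $C_1$ is universal.*

**Proof of Theorem 1.** For any $K>0$, we have $K\log(N/\delta)\le N/2+K\log(2K/\delta)$. Thus a large constant in (5) makes $\tau L/N$ smaller than any prescribed universal constant. Lemma 1 applies because $\tau\ge A/\sigma^2$. Note also that $\theta\beta A^2+\beta A\sigma^2\le\mu\tau$.

Work on the events of the three lemmas, with a deterministic radius $r\le r_0$ chosen below. Suppose that

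$$\hat F(M^*+U)>\hat F(M^*)\quad\text{for every feasible }U\text{ with }\|U\|=r.\tag{9}$$

Convexity then puts every minimizer within distance $r$ of $M^*$. Since (8) is nonpositive at a minimizer and $Q\ge0$, Lemmas 2 and 3 give

$$F(\hat M)-F(M^*)\le2C_1\Gamma r+C\beta A^2r^2L/N.\tag{10}$$

*Part (a).* We have $\hat D\ge\frac\theta2\hat D+\frac1{12}\hat D_\square$. For feasible $U$ of norm $r$, Lemmas 1 and 2 and (4) yield

$$\hat D(U)+Q(U)\ge\frac{\theta D(U)+D_\square(U)+Q(U)}{48}-\frac{C\mu\tau Lr^2}{N}\ge\frac{\mu r^2}{100}.$$

By (8), condition (9) holds whenever $r>100C_1\Gamma/\mu$. If $\Gamma>0$, take $r=101C_1\Gamma/\mu$ and apply (10). If $\Gamma=0$, let $r\downarrow0$. The events that all minimizers lie within $r$ of $M^*$ decrease, and each has probability at least $1-\delta$.

*Part (b).* The bounds $V\le2\beta A^2\epsilon(M^*)$ and $B^2\le2\beta A^2b$ give

$$\Gamma^2\le4\mu\kappa_\mu L\bar\epsilon/N.\tag{11}$$

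If $N\ge\kappa_\mu L$ or $\bar\epsilon=0$, then (11) shows that the argument for (a) applies and implies (7). Assume otherwise.

An average over all pairs equals the mean, over permutations of the sample, of averages over $k=\lfloor N/2\rfloor$ disjoint pairs (Hoeffding 1963). Disjoint pairs are independent. Jensen's inequality and the bound $e^s\le1+2s$ on $[0,1]$ give $\mathbb Ee^{k\epsilon_N(M^*)/b}\le e^{2k\epsilon(M^*)/b}$. Hence $\epsilon_N(M^*)\le C\bar\epsilon$ with probability at least $1-\delta/4$.

Suppose that $U$ violates (9), and put $M=M^*+U$. Since $\nabla\epsilon(M^*)=0$,

$$\epsilon_N(M)+Q(U)\le\epsilon_N(M^*)\le C\bar\epsilon.$$

Fix a row and a column, and write $t=v_i^\top Uw_j$ and $s_e=\langle A_e,U\rangle$. By (3), for one of the four pairs $e$ there is an $s'$ between $0$ and $s_e$ that contributes exactly $t/2$ to the alternating sum. Using only this pair in the definition of $\Psi$, and then $\phi_e(s')\le\phi_e(0)+\phi_e(s_e)$, we get

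$$4\Psi_{ij}(t/4)\le\psi_e(s')\le\ell_e(M)+\tfrac12|t|\sqrt{2\beta\ell_e(M^*)}.$$

Bound the right side by its sum over the four pairs, and average over $i,j$. By Lemma 1, the average of $t^2$ is at most $16\sigma^4r^2$. Cauchy–Schwarz and $Q(U/4)\le Q(U)$ give

$$\hat D_\square(U/4)+Q(U/4)\le C\bar\epsilon+C\sigma^2r\sqrt{\beta\bar\epsilon}.$$

By Lemma 1 and (4), the left side is at least $\mu r^2/200$. This is impossible if $r^2=C'\kappa_0\bar\epsilon/\mu$ with $C'$ large, so (9) holds for that radius. Substituting it and (11) into (10), and using $\kappa_0\kappa_\mu L/N\ge1$, proves (7). ∎

Lemmas 1 and 2 use the following statement about independent vectors.

**Lemma 4.** *Let $(a_i,\varphi_i)$, $i\le n$, be i.i.d., where $\|a_i\|\le a$ and $\varphi_i$ is a $\beta$-remainder. For $\rho>0$ put*

$$Z=\frac1{\beta a^2\rho^2}\sup_{\|u\|\le\rho}\sum_{i=1}^n\Big[\tfrac12\mathbb E\varphi_1(\langle a_1,u\rangle)-\varphi_i(\langle a_i,u\rangle)\Big].$$

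*Then $Z\ge0$ and $\mathbb Ee^{cZ}\le en$, for every $n$ and in every dimension.*

**Proof of Lemma 1.** Oliveira (2010, Lemma 1) shows the following for i.i.d. vectors with $\|Y_i\|\le H$ and $\mathbb EY_1Y_1^\top\preceq I$. The matrix $\frac1n\sum_iY_iY_i^\top$ deviates from its mean by at least $1$ in operator norm with probability at most $4n^2e^{-n/(24H^2)}$. Applying this to $v_i/(\sqrt2\sigma)$ and $w_j/(\sqrt2\sigma)$ proves the two matrix bounds, with failure probability at most $\delta/12$.

Next apply Lemma 4 with $a=\sqrt A$ at the radii $2^k\sigma r$, for $0\le k\le\lceil\log_2(\sqrt A/\sigma)\rceil$. There are at most $N$ radii, and $en\le N$. So the maximum $Z^*$ of the resulting variables satisfies $\mathbb Ee^{cZ^*}\le N^2$. Using the smallest radius that is at least $\|u\|$, we obtain for all $\|u\|\le\sqrt A\,r$

$$\frac1n\sum_i\varphi_i(\langle a_i,u\rangle)\ge\frac12\mathbb E\varphi_1(\langle a_1,u\rangle)-\frac{\beta AZ^*}{n}\big(4\|u\|^2+\sigma^2r^2\big).\tag{12}$$

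*Rows.* Given the two examples of column $j$, the pairs $(v_i,\Psi_{ij})$, $i\le n$, are i.i.d. Thus (12) holds for them with some variable $Z_j^*$. By Markov's inequality and a union bound, $\max_jZ_j^*\le CL$ except with probability $\delta/12$. Take $u=Uw_j$ and average over $j$. Since $\frac1n\sum_j\|Uw_j\|^2\le4\sigma^2r^2$,

$$\hat D_\square(U)\ge\frac12\,\mathbb E_R\,\frac1n\sum_j\bar\Psi_{Rj}(v_R^\top Uw_j)-\frac{C\beta A\sigma^2r^2L}{N}.\tag{13}$$

Here $R$ is a fresh row with difference $v_R$. The function $\bar\Psi_{Rj}$ is the function $\Psi$ of $R$ and column $j$, averaged over the four signs. It is again a $\beta$-remainder.

*Columns.* For each fixed $R$, the pairs $(w_j,\bar\Psi_{Rj})$ are i.i.d., so (12) holds for them with some variable $Z_R^*$. By Fubini's theorem and Markov's inequality, $\mathbb E_Re^{cZ_R^*}\le12N^2/\delta$ except with probability $\delta/12$. With $z_0=c^{-1}\log(12N^3/\delta)$, this gives $\mathbb E_R(Z_R^*-z_0)_+\le1/(cN)$.

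Now $\mathbb E_R\|Uv_R\|^2\le2\sigma^2r^2$, $\|Uv_R\|^2\le Ar^2$ and $A/N\le\sigma^2$. Therefore

$$\mathbb E_R\Big[Z_R^*\big(4\|Uv_R\|^2+\sigma^2r^2\big)\Big]\le9z_0\sigma^2r^2+\frac{5Ar^2}{cN}\le CL\sigma^2r^2$$

for all $\|U\|\le r$. Take $u=Uv_R$ in (12) and integrate over $R$. The expectation in (13) is then at least $\frac12D_\square(U)-C\beta A\sigma^2r^2L/N$. ∎

**Proof of Lemma 2.** Use Hoeffding's representation with $k=\lfloor N/2\rfloor$. The variable

$$\frac{k}{\beta A^2r^2}\sup_{\|U\|\le r}\big[\tfrac12D(U)-\hat D(U)\big]$$

is at most an average, over permutations, of variables of the form in Lemma 4. By Jensen's inequality it obeys the same exponential moment bound. Markov's inequality finishes the proof. ∎

**Proof of Lemma 3.** Put $g_i=\mathbb E[G_{ij}\mid z_i]-\mathbb EG_{12}$ and $h_{ij}=G_{ij}-\mathbb EG_{12}-g_i-g_j$. Then $\|g_i\|\le2B$, $\|h_{ij}\|\le4B$ and

$$\xi=\frac2N\sum_ig_i+\binom N2^{-1}\sum_{i<j}h_{ij}.$$

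Bernstein's inequality in Hilbert space (Pinelis 1994) gives $\Pr(\|\frac1N\sum_ig_i\|\ge s)\le2\exp(-Ns^2/(2V+4Bs/3))$. So the first term has norm at most $C\Gamma$, except with probability $\delta/8$.

For real martingale differences and $p\ge2$, we have $\|\sum_jd_j\|_{L^p}^2\le(p-1)\sum_j\|d_j\|_{L^p}^2$ (Rio 2009). Taking inner products with an independent standard Gaussian vector extends this to vector-valued differences. The sums $d_j=\sum_{i<j}h_{ij}$ are martingale differences, and given $z_j$ their summands are independent and centered. Two applications bound the $L^p$ norm of the second term by $4Bp\binom N2^{-1/2}\le8Bp/N$. Apply Markov's inequality with $p=\log(8/\delta)$. ∎

To prove Lemma 4, we need a bound on a Gaussian process.

**Lemma 5.** *Let $f_i(u)=\varphi_i(\langle a_i,u\rangle)$, $i\le n$, with fixed $1$-remainders $\varphi_i$ and $\|a_i\|\le1$. Let $T_\rho=\{u:\|u\|\le1,\ \sum_if_i(u)\le\rho^2\}$ and $\Lambda=\sqrt{\log(en)}$. For independent standard Gaussians $g_i$,*

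$$\mathbb E\sup_{u\in T_\rho}\sum_ig_if_i(u)\le C\rho\Lambda.$$

**Proof.** The set $T=T_\rho$ is compact and convex. Write $u_i=\langle a_i,u\rangle$ and $X_u=\rho^{-1}\sum_ig_if_i(u)$. The functions $h_i(s)=\operatorname{sign}(s)\varphi_i(s)$ are nondecreasing. Define the pseudometric

$$\mathsf d(u,v)=\rho^{-1}\Big(\sum_i(h_i(u_i)-h_i(v_i))^2\Big)^{1/2}.$$

As a function of $g$, the increment $X_u-X_v$ is $\mathsf d(u,v)$-Lipschitz. Since $f_i\le1/2$, the $\mathsf d$-diameter of $T$ is at most $\sqrt2$. Monotonicity gives $\mathsf d(u,\frac{u+v}2)\le\mathsf d(u,v)$.

*Step 1: a local covering bound.* Let $\Phi(u)=\|u\|^2+\rho^{-2}\sum_if_i(u)$ and $p(u)=\rho^{-1}(\varphi_i'(u_i))_{i\le n}$. On $T$ we have $0\le\Phi\le2$ and $\|p\|^2\le2$. Applying (2) at the midpoint gives

$$J(u,v):=\frac{\Phi(u)+\Phi(v)}2-\Phi\Big(\frac{u+v}2\Big)\ge\frac{\|u-v\|^2+\|p(u)-p(v)\|^2}{8}.$$

Suppose that $S\subset T$ and $J\le\eta$ on $S\times S$. Fix $u^0\in S$. Then $S$ lies in the Euclidean ball of radius $\sqrt{8\eta}$ around $u^0$. Since $|h_i(s)-h_i(t)|\le\max\{|\varphi_i'(s)|,|\varphi_i'(t)|\}\,|s-t|$, we have $\mathsf d(u,v)\le\|u-v\|_*$ on $S$, where

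$$\|y\|_*=\Big(\sum_ip_i(u^0)^2\langle a_i,y\rangle^2\Big)^{1/2}+2\sqrt{8\eta}\,\max_i|\langle a_i,y\rangle|.$$

A standard Gaussian vector $G$ satisfies $\mathbb E\|G\|_*\le\sqrt2+8\sqrt\eta\,\Lambda$. The dual Sudakov inequality (Ledoux and Talagrand 1991, Section 3.3) covers the Euclidean unit ball by at most $\exp(C(\mathbb E\|G\|_*/s)^2)$ balls of $\|\cdot\|_*$-radius $s$. Also $2\sqrt\eta\le\eta\Lambda+1/\Lambda$. Hence, for each $k\ge0$, the set $S$ splits into at most $\exp(4^k)$ parts of $\mathsf d$-diameter at most

$$C_02^{-k}(\eta\Lambda+1/\Lambda),\tag{14}$$

where $C_0$ is universal.

*Step 2: interpolation.* Put $c_0=1/(12C_0+8)$ and $t_k=c_02^k/\Lambda$. For $u\in T$, let $\pi_ku$ attain

$$K_k(u)=\min_{y\in T}\{\Phi(y)+t_k\mathsf d(u,y)\}\in[0,2].$$

Then $K_k(u)-K_{k-1}(u)\ge\frac12t_k\mathsf d(u,\pi_ku)$. Set $s_k(u)=\mathsf d(u,\pi_ku)+2^{-k}/\Lambda$ and $k_*=\lceil\log_4n\rceil\le\Lambda^2$. Telescoping gives

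$$\sum_{0\le k<k_*}2^ks_k(u)\le(4/c_0+1)\Lambda.\tag{15}$$

Let $H\subset T$ have diameter $\Delta$, and put $H'=\{u\in H:s_k(u)\le c_0\Delta\}$. We claim that $H'$ splits into at most $\exp(4^k)$ parts of diameter at most $\Delta/4$.

For $y,y'\in\pi_kH'$, minimality and the triangle inequality give

$$\Phi(y)-\Phi\big(\tfrac{y+y'}2\big)\le t_k\,\mathsf d\big(y,\tfrac{y+y'}2\big)\le t_k\,\mathsf d(y,y')\le2t_k\Delta.$$

The same holds with $y$ and $y'$ exchanged, so $J\le2t_k\Delta$ on $\pi_kH'$. If $H'$ is nonempty, then $2^{-k}/\Lambda\le c_0\Delta$. By (14), $\pi_kH'$ splits into parts of diameter at most $3C_0c_0\Delta$. Their preimages in $H'$ have diameter at most $(3C_0+2)c_0\Delta=\Delta/4$.

*Step 3: induction.* For finite nonempty $H\subset T$ of diameter $\Delta$, define

$$W_k(H)=\mathbb E\max_{u\in H}\Big[X_u-\frac6{c_0}\sum_{k\le j<k_*}2^js_j(u)\Big].$$

We prove $W_k(H)\le4\cdot2^k\Delta$ by downward induction on $k$. Fix $u^0\in H$. Subtracting $X_{u^0}$ does not change any expectation. For $k=k_*$, Cauchy–Schwarz gives $W_k(H)\le\sqrt n\,\Delta\le2^k\Delta$.

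For $k<k_*$, partition $H$ into $H\setminus H'$ and the parts from Step 2. By the induction hypothesis, each of those parts has $W_k\le W_{k+1}\le2\cdot2^k\Delta$. On $H\setminus H'$ we have $s_k>c_0\Delta$, so there $W_k\le W_{k+1}-6\cdot2^k\Delta\le2\cdot2^k\Delta$.

After subtraction of $X_{u^0}$, the maximum over each part is $\Delta$-Lipschitz in $g$. By Gaussian concentration, taking the maximum over the parts adds at most $\Delta\sqrt{2\log(1+e^{4^k})}\le2\cdot2^k\Delta$ to the expectation. This completes the induction.

The case $k=0$ and (15) give $\mathbb E\max_{u\in H}X_u\le C\Lambda$. Let $H$ increase to a countable dense subset of $T$. ∎

**Proof of Lemma 4.** Rescale so that $\beta=a=\rho=1$, and write $f_i(u)=\varphi_i(\langle a_i,u\rangle)$. Taking $u=0$ shows that $Z\ge0$. For independent copies $\tilde f_i$, we have $\frac12\tilde f_i-f_i=\frac34(\tilde f_i-f_i)-\frac14(\tilde f_i+f_i)$. Jensen's inequality, symmetrization with random signs $\varepsilon_i$, and Cauchy–Schwarz give

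$$\mathbb Ee^{cZ}\le\mathbb E\exp\Big(c\sup_{\|u\|\le1}\sum_i\big(\tfrac32\varepsilon_i-\tfrac12\big)f_i(u)\Big)\le\mathbb Ee^{2cY},\qquad Y=\sup_{\|u\|\le1}\sum_i\big(g_i-\tfrac14\big)f_i(u).$$

The second inequality uses $\varepsilon_i=\operatorname{sign}g_i=\sqrt{\pi/2}\,\mathbb E[g_i\mid\varepsilon_i]$, together with $\frac32\sqrt{\pi/2}<2$ and $f_i\ge0$.

Condition on the $f_i$. Let $y\ge C\Lambda^2$ and $\rho_j^2=2^jy$. If $Y>y$, then $\sup_{T_{\rho_j}}\sum_ig_if_i>\rho_j^2/8$ for some $j\ge0$. By Lemma 5, this supremum has mean at most $\rho_j^2/16$. It is also $(\rho_j/\sqrt2)$-Lipschitz in $g$. Therefore

$$\Pr(Y>y)\le\sum_{j\ge0}e^{-2^jy/256}\le2e^{-y/256}.$$

Thus $\mathbb Ee^{Y/512}\le(en)^C$. By Jensen's inequality, a small enough $c$ gives the claim. ∎

**Proof of Theorem 3.** Let rows and columns be single examples, with $v_i=-x_i$, $w_j=x_{n+j}$ and $\Psi_{ij}=\psi_{i,n+j}$. The proofs of Lemmas 1 and 3 apply unchanged. Now $D_\square=D$ and $\hat D_\square\le21\hat D$. By (8), for feasible $\|U\|\le r$,

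$$\hat F(M^*+U)-\hat F(M^*)\ge\frac{F(M^*+U)-F(M^*)}{84}-C_1\Gamma r-\frac{\lambda r^2}{400}.$$

Take $r=400C_1\Gamma/\lambda$, or let $r\downarrow0$ if $\Gamma=0$. Strong convexity gives (9). The displayed inequality at $U=\hat M-M^*$ then proves the theorem. ∎

## 7 Synthetic distributions and the lower bounds

**Proof of Theorem 2.** Take $\ell(t)=(1-t)^2$ and $\gamma=1$, so that $\beta=2$ and $\Psi(t)=t^2/4$. Each distribution has finitely many atoms, and each atom is its own class. Two copies of one atom have loss zero. Distinct atoms at squared distance $T$ have loss $(T-2)^2$. In (i)–(iii), $\Omega=0$.

We first record a coupon collector bound. Suppose that $m$ atoms have a common probability $p\le1/m$, and let $Y$ count those missing from the sample. If $N\le\frac14m\log(m/\delta)$, then $\mathbb EY\ge me^{-2N/m}\ge\sqrt\delta$. Since $1-2p\le(1-p)^2$, we also have $\mathbb EY^2\le\mathbb EY+(\mathbb EY)^2$. Hence

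$$\Pr(Y>0)\ge\frac{\sqrt\delta}{1+\sqrt\delta}>2\delta.\tag{16}$$

*(i)* Let $u_1,\dots,u_m\in\mathbb R^{m-1}$ form a centered regular simplex with edge length $\sqrt2$, so that $\sum_ku_ku_k^\top=I$. For $\omega\in\{1,2\}^m$, take the uniform distribution on the points $\omega_ku_k$. We may use $A=16$ and $\sigma^2=4/m$.

For a unit vector $y$, the vector $a=(\langle y,u_k\rangle)_k$ has norm one and is orthogonal to $\mathbf 1$. With $\omega^{-1}=(1/\omega_k)_k$, Bessel's inequality gives

$$m\operatorname{Var}\langle y,x\rangle\ge\min_t\|a-t\omega^{-1}\|^2\ge\cos^2\angle(\mathbf 1,\omega^{-1})\ge\tfrac14.$$

Proposition 1(i) gives $\mu=1/(8m^2)$, so $\tau\asymp\sqrt{\kappa_\mu}\asymp m$.

An affine map sends the atoms to the regular simplex. Its linear part $P$ gives the unique minimizer $M_\omega=P^\top P$, which has zero loss. The origin is interior to the simplex of atoms, so changing one $\omega_k$ from $1$ to $2$ strictly increases its volume. This changes $\det M_\omega$.

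Draw $\omega$ uniformly. If atom $k$ is missing, then $\omega_k$ remains uniform given the sample and the other coordinates. So any rule errs with conditional probability at least $1/2$. By (16), it errs with probability greater than $\delta$ for some $\omega$.

*(ii)* Split the standard basis of $\mathbb R^{2K+m}$ into groups $I_0,I_1,I_2$ of sizes $K,K,m$. Spread mass $1/3$ uniformly over each group, and take $A=2$ and $\sigma^2=1/(3K)$. Let $\mathcal W$ consist of the PSD matrices that agree with $I$ outside the blocks $I_1\times I_2$ and $I_2\times I_1$. Then $M^*=I$ has zero loss.

The event $x_1\in I_1$, $x_3\in I_2$, $x_2,x_4\in I_0$ shows that $D_\square(U)\ge\|U\|^2/(648Km)$. Thus we may take $\mu=1/(324Km)$, which gives $\kappa_0=72m/K$ and $\tau=432m$. If $e_k\in I_2$ is missing and $e_i\in I_1$, then $I+\frac12(e_ie_k^\top+e_ke_i^\top)$ has zero empirical loss and positive risk. Apply (16).

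*(iii)* Use the same distribution with $K=\lceil\sqrt m\rceil$. Let $\mathcal W$ consist of the diagonal PSD matrices that agree with $I$ outside $I_2$. Pairs with exactly one member in $I_2$ make $F$ strongly convex with $\lambda=8/(9m)$. So $\kappa_\lambda=9m$ and $\beta\sigma^4\le\lambda$. If $e_k\in I_2$ is missing, then $I+e_ke_k^\top$ is an empirical minimizer with positive risk.

*(iv)* Give $e_0$ probability $p=\log(1/\delta)/(4N)\le1/(4m)$, and spread the remaining mass uniformly over $e_1,\dots,e_m$. Put $a=2p(1-p)$, $a'=2(1-p)^2/m^2$ and $\eta=1/m^2$. Let $\mathcal W=\{M_t:|t|\le1/2\}$, where

$$M_t=I+(\eta+t)e_0e_0^\top+t(e_1e_2^\top+e_2e_1^\top),\qquad\Omega(M_t)=2a\eta(1-t).$$

Then $\epsilon(M_t)=a(\eta+t)^2+4a't^2$, so $M^*=M_0$ and $F(M_t)-F(M_0)=(a+4a')t^2$.

Take $A=2$ and $\sigma^2=1/m$. The event $x_1=e_1$, $x_3=e_2$, $x_2,x_4\in\{e_3,\dots,e_m\}$ gives growth with $\theta=0$ and $\mu=c/m^2$. Also $B=4\eta$ and $V\le16a\eta^2$, so $0<\Gamma\le C\eta p$.

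With probability at least $e^{-2pN}=\sqrt\delta$, the atom $e_0$ is missing. In that case $\hat F(M_t)=4\hat a't^2+2a\eta(1-t)$, where $\hat a'$ is the fraction of pairs equal to $\{e_1,e_2\}$. Its conditional mean is $2/m^2$, so $\hat a'\le4/m^2$ with conditional probability at least $1/2$. The minimizer then has $t\ge a\eta m^2/16$.

Hence, with probability at least $\sqrt\delta/2>\delta$, the excess risk is at least $c(1+pm^2)\,p^2\eta^2m^2$. Since $\kappa_\mu\asymp m^2$ and $\Gamma^2/\mu\le Cp^2\eta^2m^2$, this is the stated bound. ∎

## 8 Conclusion and discussion

Using all pairs can lower the sample size needed for fast rates to order $\sqrt\kappa\log\kappa$, well below the number of parameters. This confirms the conjecture of Ye et al. for well-conditioned problems whose curvature survives four-point differencing. The threshold is optimal, and some condition beyond strong convexity is necessary.

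Two questions remain. We do not know whether $\log N$ can be removed from the bracket in (6). We also do not know the best dependence on $\beta/\lambda$ in Proposition 1(iii).

## Appendix

**Proof of Proposition 1.** Write $t=(x_1-x_2)^\top U(x_3-x_4)$ and $\Sigma=\operatorname{Cov}(x)$, so that $\mathbb Et^2=4\|\Sigma^{1/2}U\Sigma^{1/2}\|^2$. Since $Q\ge0$, it suffices to bound $D_\square$ from below.

*(i)* The bound $\psi_e(s)\ge\alpha s^2/2$ implies $\Psi(t)\ge\alpha t^2/8$. Take expectations.

*(ii)* We use the inequality of Carbery and Wright (2001): a nonzero polynomial $f$ of degree at most two in a log-concave random vector satisfies $\Pr(|f|\le\zeta\|f\|_{L^2})\le C\sqrt\zeta$.

Call a pair *curved* if it satisfies the assumed lower bound. Two applications of Cauchy–Schwarz show that the pairs $13,14,23,24$ are all curved with probability at least $p^4$. For $\zeta=cp^8\le1$ and $U\ne0$, we have $\Pr(|t|\le2\zeta\|U\|)\le p^4/2$.

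Suppose that all four pairs are curved and $|t|>2\zeta\|U\|$. Every admissible choice in the definition of $\Psi(t)$ has some $|s_e|\ge\zeta\|U\|$, and $\psi_e$ is monotone on each half-line. For $\|U\|\le h$, this gives $\Psi(t)\ge\alpha\zeta^2\|U\|^2/8$. Thus $D_\square(U)\ge c\alpha p^{20}\|U\|^2$.

*(iii)* Let $T=\langle A_{12},M^*\rangle$, and let $h$ be its standard deviation. After centering $x$, the cross term $-2x_1^\top M^*x_2$ is uncorrelated with the rest of $T$, so $h\ge2\|M^*\|$. Since $T$ is a convex function of $(x_1,x_2)$, its distribution function $H$ is log-concave by Prékopa's theorem on marginals. It is continuous by the Carbery–Wright inequality. Hence $T$ has a density.

Put $f_q(s)=\ell(q(\gamma-s))$, so that $f_{q_{12}}''(T)$ exists almost surely. Let $u$ be a top unit eigenvector of $M^*$. The direction $-suu^\top$ is feasible for small $s>0$. Letting $s\to0$ in $D(-suu^\top)\ge\lambda s^2/2$, dominated convergence gives

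$$\mathbb E\big[f_{q_{12}}''(T)\,\langle u,x_1-x_2\rangle^4\big]\ge\lambda.$$

Log-concavity gives $\mathbb E\langle u,x_1-x_2\rangle^8\le C$. Put $\alpha_0=c\lambda$ and $S_q=\{s:f_q''(s)\ge\alpha_0\}$. By Cauchy–Schwarz, $\Pr(T\in S_{q_{12}})\ge4p$ with $p=c(\lambda/\beta)^2$.

Let $t_1<t_2$ be the quantiles of $T$ at levels $p/2$ and $p$. The Carbery–Wright inequality gives $t_2-t_1\ge cp^2h$. By concavity of $\log H$, the density on $[t_2,\infty)$ is at most $\log2/(t_2-t_1)\le C/(p^2h)$. Let $J$ be the set of $s\ge t_2$ with $|s-\mathbb ET|\le h/\sqrt p$. By Chebyshev's inequality, $\Pr(T\notin J)\le2p$.

Call $s\in J$ *thin* for $q$ if, for some $0<h'\le h$, the set $S_q$ fills less than a fraction $\eta$ of $[s,s+h']$ or of $[s-h',s]$. Each thin point lies in an open interval of length at most $2h$ with the same property. A compact set of thin points has a finite cover by such intervals with overlap at most two. So the thin points of $S_q$ have Lebesgue measure at most $2\eta(|J|+4h)$. Over both values of $q$, they have probability at most $C\eta p^{-5/2}$, which is at most $p$ for $\eta=cp^{7/2}$.

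Thus, with probability at least $p$, the point $T$ lies in $J$ and is not thin for $q_{12}$. Integrating $f_{q_{12}}''$ twice then gives $\psi_{12}(s)\ge\alpha_0\eta s^2/2$ for $|s|\le h$. Part (ii) yields $\mu=c\lambda p^{47/2}=c\lambda(\lambda/\beta)^{47}$. ∎
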